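# Multi-Part Reconstruction with Noisy-Sudocodes: The Trade-off Between Rounds and Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Part 1 of Noisy-Sudocodes screens each coefficient of a sparse signal using only the measurements and that coefficient's column of the measurement matrix. We ask how few measurements such a screen can use when the matrix distribution and the screening rule are both chosen optimally, and how much is gained by screening in several rounds. For sparse Gaussian inputs at high signal to noise ratio, we find the exact leading constant. One round needs $e$ times the information-theoretic number of measurements. With $r$ rounds the factor is $1/\tau_r$, where $\tau_0=0$ and $\tau_r=e^{\tau_{r-1}-1}$. The lower bound covers adaptive rules with unlimited computation and all matrices with independent entries and boundedly many column distributions. Bernoulli matrices attain it. If the columns are identically distributed, no fixed number of rounds improves on $e$. The loss comes from the unknown amplitudes: for binary inputs, one round reaches the information-theoretic limit.

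## I. Introduction

In compressed sensing, a signal $\mathbf x\in\mathbb R^N$ with about $K\ll N$ nonzero coefficients is observed through $\mathbf y=\Phi\mathbf x+\mathbf z\in\mathbb R^M$. Locating the nonzeros takes about $K\ln(N/K)$ nats, and a measurement with signal to noise ratio (SNR) $\rho$ supplies at most $\frac12\ln(1+\rho)$ nats. At high SNR, every algorithm therefore needs about $2K\ln(N/K)/\ln\rho$ measurements [3]. Fast algorithms examine the columns of $\Phi$ separately, and we want to know what this costs.

**Prior art:** The noiseless Sudocodes algorithm [2] uses a sparse binary matrix. It finds zero coefficients from zero measurements and nonzero coefficients from equal measurements. Ma, Baron, and Needell [1] adapted it to noise by dropping the second step. Their Part 1 discards coefficients that appear in several small measurements, and their Part 2 solves what remains. This Part 1 keeps one bit of each measurement, so it needs order $K\ln(N/K)$ measurements to shrink the problem to size $O(K)$, however large the SNR is.

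Correlation screening with dense Gaussian matrices also saturates at high SNR [4]. Li and Zhang [5] analyzed one-scan estimators for sparse matrices, including one based on ties. Noisy peeling decoders have near-optimal scaling in $K$ and $N$ [6]. When the amplitudes are known and can be designed, successive cancellation attains capacity [7].

Lower bounds for restricted decoders are known for particular matrix ensembles. Examples are separate decoding in Bernoulli group testing [8], [9] and first-order methods with Gaussian matrices [10]. We know of no earlier sharp bound for noisy compressed sensing that optimizes over the matrix distribution as well as the column-wise rule, even for one round.

**Contributions:** We determine the optimal high-SNR constant for every fixed number of rounds and of column distributions. The main result is the converse, Theorem 1. It allows dense, sparse, and multiscale entries, and it allows each round to depend arbitrarily on the columns already found. Theorem 2 attains the bound by restoring the matching step of [2] in a form that tolerates noise.

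The constants $\tau_r$ are familiar as throughputs of slotted ALOHA with prioritized users [11]; see [12] for ALOHA with successive cancellation. There, a collision destroys a slot by assumption. Here the measurements are real numbers, and we must prove that no matrix distribution extracts more from collisions. Section IV shows that this is false for binary signals.

**Organization:** Section II describes the framework and the algorithm. Section III states the main results and proves the converse. Section IV treats binary signals, and Section V concludes. The remaining proofs are in the appendices.

## II. Multi-Part Reconstruction

### A. The multi-part framework

The input has i.i.d. entries $x_j\sim(1-s)\delta_0+s\mathcal N(0,1)$. Its support is $\mathcal S$, and $K=sN$. The noise is $\mathbf z\sim\mathcal N(0,I)$, and $\Phi,\mathbf x,\mathbf z$ are independent.

**Designs:** In an *$m$-class design*, the columns are split in advance into $m$ classes. The entries of $\Phi$ are independent, and the law of $\Phi_{ij}$ depends only on the row $i$ and the class of $j$. The laws are otherwise arbitrary, subject to
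$$\mathbb E[(\Phi\mathbf x)_i^2]\le\rho\quad\text{for every }i.\tag{1}$$

**Rules:** An *$r$-round rule of level $\beta$* builds lists $\emptyset=\mathrm T_0\subseteq\dots\subseteq\mathrm T_r=\mathrm T$. Before round $t$, it knows $\mathbf y$, the earlier lists, and the columns indexed by $\mathrm T_{t-1}$. From these it chooses, possibly at random, a test set $A_{t,j}\subseteq\mathbb R^M$ for each $j\notin\mathrm T_{t-1}$. It then adds to the list every $j$ whose column $\Phi_{*j}$ lies in $A_{t,j}$.

The only restriction is that each test set has *level $\beta$*: for every history, an independent copy of column $j$ falls in $A_{t,j}$ with probability at most $\beta$.

The final list is passed to Part 2. Following [1], we call the loss of a nonzero coefficient a false alarm, and write
$$P_{\rm FA}=1-\mathbb E|\mathrm T\cap\mathcal S|/K,\qquad \widetilde N=\mathbb E|\mathrm T|\le K+r\beta N.$$
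Thus $\beta$ plays the role of the missed detection probability in [1], where $r=m=1$.

### B. Matching algorithm

Define $\tau_0=0$ and $\tau_\ell=e^{\tau_{\ell-1}-1}$. Since $\max_{d\ge0}(d+\tau)e^{-d}=e^{\tau-1}$ for $\tau\in[0,1]$, induction on $\ell$ gives
$$\max_{d_1,\dots,d_\ell\ge0}\ \sum_{t=1}^{\ell}d_t\,e^{-(d_t+\dots+d_\ell)}=\tau_\ell,\tag{2}$$
and the maximum is attained at $d_t=1-\tau_{t-1}$.

Our design uses these $d_t$ and has $\ell$ classes. Put $D_t=d_t+\dots+d_\ell$. Class $t$ receives a fraction $d_te^{-D_t}/\tau_\ell$ of the columns, up to rounding. Let $K_t$ be $s$ times its size. Its entries equal $a=\sqrt{\rho/D_1}$ with probability $\pi_t=d_t/K_t$, and are zero otherwise. Then (1) holds. For $\ell=1$ this is the Bernoulli matrix of [1] with $d=1$.

Once the earlier classes have been subtracted, a nonzero coefficient is alone in about $n=\tau_\ell M/K$ measurements. These measurements nearly agree, and the algorithm looks for such agreement. For a tuning parameter $\delta\in(0,1/4)$, set
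$$n_0=\lceil(1-\delta)n\rceil,\qquad \gamma=\rho^{-1/2+\delta},\qquad w_t=(6\ln\rho)^t.$$

**Algorithm 1.** Start with $\widehat{\mathbf x}=0$. For $t=1,\dots,\ell$:

1. Compute the residual $\widetilde{\mathbf y}=\mathbf y-\Phi\widehat{\mathbf x}$.
2. Form the overlapping bins $[kw_t,(k+2)w_t)$, $k\in\mathbb Z$. Call a bin *light* if it contains at most $\gamma M$ entries of $\widetilde{\mathbf y}$.
3. Accept an index $j$ of class $t$ if its column has at most $2M\pi_t$ nonzeros and some light bin contains $\widetilde y_i$ for at least $n_0$ rows $i$ with $\Phi_{ij}\ne0$.
4. For each accepted $j$, set $a\widehat x_j$ to the center of one such bin.

## III. Analysis of Multi-Part Reconstruction

### A. Problem setting and main results

We fix $r$, $m$, and $\rho$, and consider any sequence of problems with $K\to\infty$ and $\beta\to0$. The symbol $o(1)$ refers to this sequence. Write
$$b=\ln(1/\beta),\qquad M_0=\frac{2Kb}{\ln\rho}.$$

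**Theorem 1:** Let $\epsilon\in(0,1)$ and $\ell=\min(r,m)$. There is $\rho_0=\rho_0(r,m,\epsilon)$ such that, for $\rho\ge\rho_0$, all $m$-class designs and $r$-round rules of level $\beta$ satisfy
$$1-P_{\rm FA}\le\epsilon+(1+\epsilon)\,\tau_\ell\,\frac{M}{M_0}+o(1).\tag{3}$$
If $m=1$ and $M\le(1-\epsilon)\,e\,M_0$, then $1-P_{\rm FA}\le\epsilon+o(1)$.

**Theorem 2:** Let $\epsilon\in(0,1)$ and $\ell\ge1$, and suppose that $\ell=1$ or $\beta/s\to0$. Choose $\delta$ with $(1+\epsilon)(1-\delta)(1-3\delta)>1$. For all sufficiently large $\rho$, Algorithm 1 with
$$M=\lceil(1+\epsilon)M_0/\tau_\ell\rceil$$
is eventually an $\ell$-round rule of level $\beta$, and $P_{\rm FA}\le\epsilon+o(1)$.

Theorem 2 is proved in Appendix C. We now develop the converse.

### B. Analysis of one round

**Typical inputs:** Fix $\delta\in(0,1/6)$. Let $\mathcal S_c$ be the part of the support in class $c$, and let $K_c=\mathbb E|\mathcal S_c|$. Call class $c$ *large* if $K_c\ge\delta K$, and *small* otherwise. Call $\mathbf x$ *typical* if $|\mathcal S|\le2K$ and every large class satisfies:

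- $\big||\mathcal S_c|-K_c\big|\le\delta K_c$;
- $\sum_{j\in\mathcal S_c}x_j^4\le4K_c$, which implies $\sum_{j\in\mathcal S_c}x_j^2\le3K_c$;
- every interval of length $1/\rho$ contains at most $K_c/\rho$ of the values $x_j$, $j\in\mathcal S_c$.

By the law of large numbers and the Glivenko–Cantelli theorem, $\mathbf x$ is typical with probability $1-o(1)$. In this subsection we fix a typical $\mathbf x$, and all probabilities and entropies are conditional on it.

**Entropy of a partial measurement:** Put $\bar\Phi_{ij}=\Phi_{ij}-\mathbb E\Phi_{ij}$. For $B\subseteq\mathcal S$, define
$$Y_{i,B}=\sum_{j\in B}\bar\Phi_{ij}x_j+z_i,\qquad B_c=B\cap\mathcal S_c,\qquad \mathbf n(B)=(|B_1|,\dots,|B_m|).$$
Call $B$ *admissible* if, for each $c$, either $B_c$ is empty, or $c$ is large and $|B_c|\ge K_c/2$.

For $j$ in class $c$, let
$$\Lambda_c(i,\lambda)=-\ln\mathbb E\,e^{-\lambda\bar\Phi_{ij}^2},\qquad\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_m).$$
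Define a measure $\mu$ on pairs $(i,\lambda)$, and a function $H$, by
$$\int f\,d\mu=\sum_{i=1}^M\int_{1/\rho}^1f(i,\lambda)\,\frac{d\lambda}{2\lambda},\qquad H(\mathbf n)=\int\big(1-e^{-\mathbf n\cdot\boldsymbol\Lambda}\big)\,d\mu.$$
The total mass of $\mu$ is $\frac M2\ln\rho=KbM/M_0$. Neither $\mu$ nor $H$ depends on $\mathbf x$. Below, $h$ denotes differential entropy.

**Lemma 1:** There is an absolute constant $C$ such that, for $\rho\ge16$, $K\ge K_0(\rho,\delta)$, and every admissible $B$,
$$\Big|\sum_{i=1}^Mh(Y_{i,B})-H(\mathbf n(B))\Big|\le CM\ln\ln\rho.$$

Appendix A gives the proof. The lemma says that each amplitude scale $\lambda^{-1/2}$ of each row behaves like an ALOHA slot with load $\mathbf n\cdot\boldsymbol\Lambda$. One coefficient with a continuous amplitude already fills the slot, and further coefficients add no entropy to leading order.

**Acceptance of a block:** The columns found in early rounds form a random set, so we will need a union bound over sets. The next lemma gives a probability small enough for this.

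**Lemma 2:** In the setting of Lemma 1, let $G\subseteq B$, with $B$ and $B\setminus G$ admissible. Let $A_j$, $j\in G$, be test sets of level $\beta$ that are determined by $\mathbf y$ and the columns outside $B$. Then
$$\mathbb P(\Phi_{*j}\in A_j\text{ for all }j\in G)\le\beta^{|G|}\,e^{H(\mathbf n(B))-H(\mathbf n(B\setminus G))+C'M\ln\ln\rho}+e^{-c_\rho M},$$
where $C'$ is absolute and $c_\rho>0$ depends only on $\rho$.

Appendix B proves this by the change of measure used in channel coding converses [13].

### C. Analysis of several rounds

We now prove Theorem 1. Choose $\delta\in(0,1/6)$ with
$$(m+1)\delta\le\epsilon,\qquad(1-3\delta)(1-\delta)\ge\frac1{1+\epsilon}.$$
By conditioning on its randomness, we may take the rule to be deterministic. We may assume $M\le eM_0$, since otherwise (3) is trivial. Appending zero rows if necessary, we may also assume $M\ge K\sqrt b$. This changes $M/M_0$ by $o(1)$ and ensures that $M/K\to\infty$.

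**A deterministic schedule:** Let $\mathcal H_1$ be the set of large classes. Given $\mathcal H_t$, let $\mathbf n^t$ have entries $(1-3\delta)K_c$ for $c\in\mathcal H_t$, and zero elsewhere. We *release* a class $c\in\mathcal H_t$ in round $t$ if
$$\int\Lambda_c\,e^{-\mathbf n^t\cdot\boldsymbol\Lambda}\,d\mu\ge(1-\delta)b.\tag{4}$$
The other classes of $\mathcal H_t$ form $\mathcal H_{t+1}$.

If a round releases nothing, neither does any later round. Hence all releases in rounds $1,\dots,r$ take place in the first $\ell$ rounds. Define the functions
$$f_t=(1-3\delta)\sum_{c\text{ released in round }t}K_c\Lambda_c.$$
Then $\mathbf n^t\cdot\boldsymbol\Lambda\ge f_t+\dots+f_\ell$. Multiply (4) by $(1-3\delta)K_c$, sum over the released classes, and apply (2) pointwise:
$$(1-3\delta)(1-\delta)\,b\sum_{c\text{ released}}K_c\le\int\sum_{t=1}^\ell f_t\,e^{-(f_t+\dots+f_\ell)}\,d\mu\le\tau_\ell\,Kb\,\frac M{M_0}.\tag{5}$$

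**No rule gets ahead of the schedule:** Let $g_c=\lceil\delta K_c/r\rceil$. Say that a *leak* occurs in round $t$ if, for some $c\in\mathcal H_{t+1}$, at least $g_c$ indices of $\mathcal S_c$ are accepted in that round. We show that leaks have probability $o(1)$, uniformly over typical $\mathbf x$.

Suppose the first leak occurs in round $t$, in class $c$. Let $B$ consist of the support indices in the classes $\mathcal H_t$ that were not accepted before round $t$. Let $G\subseteq B_c$ consist of $g_c$ indices accepted in round $t$. There was no earlier leak, so for every $c'\in\mathcal H_t$ and large $K$,
$$|B_{c'}\setminus G|\ge(1-2\delta)K_{c'}-1\ge(1-3\delta)K_{c'}.\tag{6}$$
In particular, $B$ and $B\setminus G$ are admissible.

Now fix a possible triple $(t,B,G)$. Consider a modified run of the rule in which every test on an index of $B$ is declared negative before round $t$. Its round-$t$ test sets have level $\beta$ and depend only on $\mathbf y$ and the columns outside $B$. On the event that $(t,B,G)$ describes the first leak, the modified and actual runs coincide before round $t$. Lemma 2 therefore bounds the probability of this event.

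Using $1-e^{-u}\le u$, inequality (6), and the failure of (4) for class $c$, we get
$$H(\mathbf n(B))-H(\mathbf n(B\setminus G))=\int e^{-\mathbf n(B\setminus G)\cdot\boldsymbol\Lambda}\big(1-e^{-g_c\Lambda_c}\big)\,d\mu\le(1-\delta)g_cb.$$
Also $g_c\ge\delta^2K/r$ and $M\le2eKb/\ln\rho$. Hence, for $\rho$ large in terms of $\delta$ and $r$,
$$C'M\ln\ln\rho\le\tfrac12\delta g_cb.$$
The event thus has probability at most
$$e^{-\delta^3Kb/(2r)}+e^{-c_\rho M}.$$
There are at most $r3^{2K}$ triples. Since $b\to\infty$ and $M/K\to\infty$, the union bound is $o(1)$.

**Counting the accepted nonzeros:** Without a leak, the large classes that are never released contribute at most $\delta K$ accepted nonzeros. The small classes contain at most $m\delta K$ nonzeros in expectation. Therefore
$$\mathbb E|\mathrm T\cap\mathcal S|\le(m+1)\delta K+\sum_{c\text{ released}}K_c+o(K).$$
Together with (5), this proves (3). If $m=1$ and $M\le(1-\epsilon)eM_0$, then (5) shows that the single class is never released. This proves the last assertion. ∎

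### D. Trade-off between rounds and measurements

Let $s\to0$ and take $\beta=s/\ln(1/s)$. Part 2 then receives a problem of size $\widetilde N\le(1+o(1))K$, and $M_0\sim2K\ln(N/K)/\ln\rho$ is the information-theoretic benchmark. By Theorems 1 and 2, the least $M$ that makes $P_{\rm FA}$ small is, to leading order at high SNR,
$$M\approx\frac1{\tau_{\min(r,m)}}\cdot\frac{2K\ln(N/K)}{\ln\rho}.$$

| $\min(r,m)$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $M/M_0$ | 2.72 | 1.88 | 1.60 | 1.45 | 1.37 |

With $u_r=1-\tau_r$ we have $u_{r+1}=1-e^{-u_r}$, so $1/u_{r+1}-1/u_r\to1/2$. The overhead of $r$ rounds is therefore $1+(2+o(1))/r$ as $r\to\infty$.

Three consequences follow.

1. The Bernoulli matrix of [1] is optimal for one round. Replacing its zero-identification rule by matching saves a factor of order $\ln\rho$.
2. Extra column distributions do not help without extra rounds.
3. Extra rounds do not help without extra column distributions. With identically distributed columns and $M$ below $eM_0$ by a fixed factor, any fixed number of rounds finds almost none of the support.

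## IV. Application to Binary Signals

The factor $e$ is not forced by column-wise testing alone. When the amplitudes are known, the matrix entries can be chosen so that collisions are decodable, as in $T$-fold random access [15].

**Proposition 1:** Let the $x_j\in\{0,1\}$ be i.i.d. with mean $s$, and let $\epsilon>0$. For all sufficiently large $\rho$, there are a one-class design and a one-round rule of level $\beta$ with $M=\lceil(1+\epsilon)M_0\rceil$ and $P_{\rm FA}\to0$.

*Proof.* Choose $\delta>0$ with $(1+\epsilon)(1-\delta)^3>1$. Choose $k$ such that a Poisson variable with mean $d=(1-\delta)k$ is at most $k-1$ with probability at least $1-\delta/4$. Put $w=\ln\rho$, and let $p$ be the largest prime with $2k^2w^2p^{2k}\le\rho$. By Bertrand's postulate, $\ln p\sim(\ln\rho)/(2k)$ as $\rho\to\infty$.

The Bose–Chowla theorem [14] gives $p$ integers in $[1,p^k]$ whose sums of $k$ terms, with repetition, are distinct up to order. Subtract the smallest from all of them and discard it. This leaves a set $\mathcal V$ of $p-1$ positive integers whose sums of at most $k$ terms are distinct up to order.

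Let each matrix entry be uniform on $w\mathcal V$ with probability $d/K$, and zero otherwise. Then (1) holds. Round $y_i/w$ to the nearest integer. If the result is a sum of at most $k$ elements of $\mathcal V$, let $\mathcal L_i$ be the set of those elements. Otherwise let $\mathcal L_i$ be empty. Accept $j$ if $\Phi_{ij}/w\in\mathcal L_i$ in at least $n_0=\lceil(1-\delta)dM/K\rceil$ rows.

An independent column matches in each row with probability at most $dk/(K(p-1))$. For large $\rho$, it is accepted with probability at most
$$\Big(\frac{ek}{(1-\delta)(p-1)}\Big)^{n_0}\le\exp\Big(-(1-\delta)^3\,\frac{M\ln\rho}{2K}\Big)\le\beta.$$
For $j\in\mathcal S$, a row involving $j$ matches whenever it has at most $k-1$ other nonzero terms and $|z_i|<w/2$. Given $\mathbf x$, the number of such rows is binomial. For $\mathbf x$ outside a set of vanishing probability, its mean is at least $(1-\delta/2)dM/K\to\infty$. Chebyshev's inequality gives $P_{\rm FA}\to0$. ∎

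## V. Conclusion

For sparse Gaussian inputs, $r$ rounds of column-wise screening cost a factor $1/\tau_r$ in measurements at high SNR. Bernoulli matrices with $r$ densities attain this factor.

The results concern the leading term as the SNR grows, and we have not optimized $\rho_0$. The converse assumes independent entries and fixed $r$ and $m$. It does not cover algorithms such as approximate message passing, whose state depends on all columns at once. The optimal design at a given finite SNR remains open.

## Appendix A: Proof of Lemma 1

Fix a row and drop its index. Write $Y=Y_{i,B}$ and $V=\sum_{j\in B}\bar\Phi_j^2$. Let $v_c$ be the variance of an entry in class $c$. By (1), $\sum_cK_cv_c\le\rho$. Hence
$$\mathbb EV\le2\rho,\qquad\mathbb EY^2\le1+3\rho,\qquad v_c\le\rho/(\delta K)\ \text{ for large classes }c.$$

**Reduction:** Frullani's integral gives
$$\tfrac12\mathbb E\ln(1+V)=\int_0^\infty\big(1-e^{-\mathbf n(B)\cdot\boldsymbol\Lambda}\big)e^{-\lambda}\frac{d\lambda}{2\lambda}.$$
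By Jensen's inequality, $\mathbf n(B)\cdot\boldsymbol\Lambda\le2\rho\lambda$. Restricting the integral to $[1/\rho,1]$ and deleting $e^{-\lambda}$ therefore changes it by at most 2. It remains to show that
$$h(Y)=\tfrac12\mathbb E\ln(1+V)+O(\ln\ln\rho).$$

**Upper bound:** Put $\xi_j=\bar\Phi_jx_j$ and $V'=\sum_{j\in B}\xi_j^2$. Let $\kappa$ be the least integer $k\ge0$ with $V'\le4^k$, and write $P_k=\mathbb P(\kappa=k)$. Define
$$S_k=\sum_{j\in B}\xi_j\mathbf 1\{|\xi_j|\le2^k\},\qquad m_k=4^{-k}\sum_{j\in B}\mathbb E\big[\xi_j^2\mathbf 1\{|\xi_j|\le2^k\}\big].$$
On $\{\kappa=k\}$ we have $Y=S_k+z$. Also $\operatorname{Var}S_k\le4^km_k$. Since $e^{-u}\le1-\frac u2\mathbf 1\{u\le1\}$ for $u\ge0$,
$$P_k\le e\,\mathbb E\,e^{-V'/4^k}\le e^{1-m_k/2}.$$
Thus $m_k\le2\ln(e/P_k)\le2/P_k$ whenever $P_k>0$, and
$$\mathbb E\big[(Y-\mathbb ES_k)^2\,\big|\,\kappa=k\big]\le1+4^km_k/P_k\le3\cdot4^k/P_k^2.$$
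Let $\mathsf H(\kappa)$ be the Shannon entropy of $\kappa$. The Gaussian maximum entropy bound yields
$$h(Y)\le h(Y\mid\kappa)+\mathsf H(\kappa)\le(\ln2)\,\mathbb E\kappa+2\mathsf H(\kappa)+O(1).$$
We have $4^\kappa\le4(1+V')$ and $\mathbb EV'\le3\rho$. The geometric maximum entropy bound then gives $\mathsf H(\kappa)\le1+\ln(1+\mathbb E\kappa)=O(\ln\ln\rho)$. Therefore
$$h(Y)\le\tfrac12\mathbb E\ln(1+V')+O(\ln\ln\rho).$$
The entries within each nonempty $B_c$ are exchangeable, and the average of $x_j^2$ over $B_c$ is at most 6. Averaging over permutations within classes and applying Jensen's inequality gives $\mathbb E\ln(1+V')\le\mathbb E\ln(1+6V)$. This proves the upper bound.

**Resampling the amplitudes:** For $j\in B_c$, independently draw $X_j$ uniformly from the multiset $\{x_k:k\in B_c\}$. Put $Y'=\sum_{j\in B}\bar\Phi_jX_j+z$. We claim that $h(Y)-h(Y')\to0$ as $K\to\infty$, uniformly in the design, $\mathbf x$, and $B$.

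Let $\varphi_c$ be the characteristic function of a centered entry of class $c$. For $k\in B_c$, put $\alpha_k=\varphi_c(\omega x_k)-1$, so that $|\alpha_k|\le v_c\omega^2x_k^2/2$. Let $\bar\alpha$ be the average of these numbers. Class $c$ contributes the factor $\prod_k(1+\alpha_k)$ to the characteristic function of $Y$, and the factor $(1+\bar\alpha)^{|B_c|}$ to that of $Y'$.

Since $|e^\alpha-1-\alpha|\le|\alpha|^2/2$ for $\operatorname{Re}\alpha\le0$, both factors are within $\frac12\sum_k|\alpha_k|^2$ of $\exp(\sum_k\alpha_k)$. The characteristic functions of $Y$ and $Y'$ therefore differ by at most
$$e^{-\omega^2/2}\,\omega^4\sum_{c\text{ large}}K_cv_c^2\le e^{-\omega^2/2}\,\omega^4\,\frac{\rho^2}{\delta K}.$$
By Fourier inversion, the difference of their densities tends to zero uniformly.

Both densities are at most 1 and have second moment at most $1+3\rho$. For any such density $q$, Cauchy–Schwarz gives
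$$0\le\int_{|y|>R}q\ln(1/q)\le\int_{|y|>R}\sqrt q\le\sqrt{2(1+3\rho)/R}.$$
On $[-R,R]$ we use the uniform continuity of $u\ln u$ on $[0,1]$. The claim follows.

**Lower bound:** Let $U_j$ be independent and uniform on $[0,1/\rho]$, and put $W=\sum_{j\in B}\bar\Phi_jU_j$. By typicality and admissibility, $X_j+U_j$ has density at most 2, so its entropy is at least $-\ln2$. Conditionally on $\Phi$, the entropy power inequality [16] gives
$$h(Y'+W\mid\Phi)\ge\tfrac12\mathbb E\ln(2\pi e+V/4)\ge\tfrac12\mathbb E\ln(1+V)-\ln2.$$
Given $\Phi$, the variables $W$ and $Y'$ are independent, and $\operatorname{Var}(W\mid\Phi)\le V/\rho^2$. By data processing,
$$h(Y'+W\mid\Phi)-h(Y'\mid\Phi)=I(W;Y'+W\mid\Phi)\le I(W;W+z\mid\Phi)\le\frac{\mathbb EV}{2\rho^2}\le1.$$
Finally, $h(Y')\ge h(Y'\mid\Phi)$. Combined with the resampling step, this proves the lower bound. ∎

## Appendix B: Proof of Lemma 2

Condition on the columns outside $B$. Then $\mathbf y$ is a fixed translate of $\mathbf Y_B=(Y_{i,B})_{i\le M}$. Let $q_{i,B}$ be the density of $Y_{i,B}$, and define
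$$\imath_i=\ln\frac{q_{i,B\setminus G}(Y_{i,B\setminus G})}{q_{i,B}(Y_{i,B})}.$$
These variables are independent, with $\mathbb E\imath_i=h(Y_{i,B})-h(Y_{i,B\setminus G})$.

The joint law of $((\Phi_{*j})_{j\in G},\mathbf Y_B)$ has density $\exp(\sum_i\imath_i)$ with respect to the product of its two marginals. Under that product, all the tests in $G$ succeed with probability at most $\beta^{|G|}$. Hence, for every $\Gamma$,
$$\mathbb P(\Phi_{*j}\in A_j\text{ for all }j\in G)\le\beta^{|G|}e^\Gamma+\mathbb P\Big(\sum_i\imath_i>\Gamma\Big).$$
We have $\mathbb Ee^{-\imath_i}=1$. Since $q_{i,B\setminus G}\le1$, Cauchy–Schwarz also gives
$$\mathbb Ee^{\imath_i/2}\le\int\sqrt{q_{i,B}}\le\sqrt{\pi(2+3\rho)}.$$
The $\imath_i$ are thus subexponential, with parameters depending only on $\rho$. For $\Gamma=\sum_i\mathbb E\imath_i+M$, Bernstein's inequality bounds the last probability by $e^{-c_\rho M}$. Applying Lemma 1 to $B$ and to $B\setminus G$ completes the proof. ∎

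## Appendix C: Proof of Theorem 2

Here $n=\tau_\ell M/K\to\infty$ and $M\pi_t=(1+o(1))\,n\,e^{D_t}$. Constants in $O(\cdot)$ depend only on $\ell$ and $\delta$.

**Level of the tests:** Fix any residual, and let $M_k$ be the number of its entries in bin $k$. Then $\sum_kM_k\le2M$. An independent column of class $t$ is accepted with probability at most
$$\sum_{k\text{ light}}\frac{(M_k\pi_t)^{n_0}}{n_0!}\le\frac2\gamma\Big(\frac{e\gamma M\pi_t}{n_0}\Big)^{n_0}\le\frac2\gamma\,\rho^{-(1-3\delta)n_0/2},$$
where the last step holds for large $\rho$. Since $\frac n2\ln\rho\ge(1+\epsilon)b$, our choice of $\delta$ makes this at most $\beta$ eventually.

**Induction on rounds:** Call a nonnegative random quantity *negligible* if the limit superior of its expectation along the sequence tends to zero as $\rho\to\infty$. Call an index $j$ of class $t$ *wrong* in any of these cases:

- $x_j=0$ and $j$ is accepted;
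- $x_j\ne0$ and $j$ is not accepted;
- $x_j\ne0$ and $a|\widehat x_j-x_j|>2w_t$.

We prove by induction on $t$ that the number of wrong indices in $\mathcal S_t$, divided by $K$, is negligible. This implies the theorem. When $\ell\ge2$, the expected number of accepted zeros is at most $\beta N=o(K)$. When $\ell=1$, accepted zeros affect no later round.

**Corrupted rows:** In round $t$, call row $i$ *corrupted* if it involves a wrong index of an earlier class, if it involves more than $\ln\rho$ nonzero coefficients of earlier classes, or if $|z_i|>\ln\rho$. Put
$$Z_i=\sum_{k\text{ in classes }\ge t}\Phi_{ik}x_k.$$
In every uncorrupted row,
$$|\widetilde y_i-Z_i|\le(2w_{t-1}+1)\ln\rho\le w_t/2.\tag{7}$$

The fraction of corrupted rows is negligible. Indeed, a column of class $c$ that meets the weight limit $2M\pi_c$ touches $O(M/K)$ rows, so the induction hypothesis handles wrong columns of this kind. Every accepted zero meets the limit. By binomial concentration, the support columns that exceed the limit have expected total weight $o(M)$. The other two causes of corruption have probability tending to zero as $\rho\to\infty$.

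The number of indices of $\mathcal S_t$ involved in a given row has second moment at most 2. By Cauchy–Schwarz, the number of incidences between $\mathcal S_t$ and corrupted rows, divided by $M$, is negligible. Since $Kn=\tau_\ell M$, Markov's inequality shows that all but a negligible fraction of the indices in $\mathcal S_t$ lie in at most $\delta n/2$ corrupted rows. We restrict attention to these indices.

**Acceptance:** Call a row involving $j\in\mathcal S_t$ a *singleton* if it involves no other nonzero coefficient of classes $\ge t$. In such a row $Z_i=ax_j$. Given $\mathbf x$, the number of singletons is binomial, and its mean is $(1+o(1))n$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, index $j$ meets the weight limit and has at least $(1-\delta/2)n$ singletons.

At least $n_0$ of these singletons are uncorrupted. By (7), their residuals lie in a common bin that contains $ax_j$.

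At most $2/\gamma$ bins are not light. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ every bin contains $O(Kw_t/a)$ of the values $ax_j$. Hence only $O(Kw_t\rho^{-\delta})$ of these values lie in bins that are not light, which is a negligible fraction. The remaining indices are accepted.

**Accuracy:** Suppose that $j$ is assigned a bin whose center is more than $2w_t$ from $ax_j$. By (7), this bin contains no residual of an uncorrupted singleton of $j$. It must therefore contain the residuals of at least $n_0-\delta n/2\ge n/2$ uncorrupted rows of $j$ that are not singletons. Their values $Z_i$ are pairwise within $3w_t$.

Consider two rows that involve $j$. They share another nonzero coefficient with probability $O(1/K)$. If they do not, and neither is a singleton, then given $\Phi$ and $\mathcal S$ the difference $Z_i-Z_{i'}$ is Gaussian with variance at least $a^2$. The expected number of pairs of non-singleton rows of $j$ with $|Z_i-Z_{i'}|\le3w_t$ is therefore
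$$O\big(n^2(w_t/a+1/K)\big).$$
An inaccurate assignment requires order $n^2$ such pairs. By Markov's inequality, it has probability $O(w_t/a)+o(1)$, which is negligible. This completes the induction. ∎
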